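# Extended Reverse Convex Programming: A Covering Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Bunin showed that a nonlinear programming (NLP) problem over a bounded box can be approximated to arbitrary precision by a reverse convex programming (RCP) problem, provided that its functions are concave-factorable with Lipschitz-continuous components. His proof decomposes each function recursively and fits parabolas to the components. Both steps are replaced here by one: cover the box with small balls, and forbid the balls that contain no feasible point. The argument needs only continuity on the box, and it controls the distance to the feasible set and the optimal value as well as the constraint violations. Under the original hypotheses, a supplementary construction based on function values and Lipschitz bounds achieves violations of at most $\varepsilon$ with $O(1/\varepsilon)$ constraints, the implied constant depending on the problem.

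**Keywords** Reverse convex programming · Concave programming · Exclusion balls · Outer approximation · Factorable programming

## 1 Introduction

The subject of this paper is the approximating power of the reverse convex programming (RCP) problem

$$\begin{array}{ll} \underset{z}{\text{minimize}} & c^T z \\ \text{subject to} & g_i(z) \leq 0, \quad i = 1,...,n_g \\ & Cz = d, \end{array} \tag{1}$$

in which every $g_i$ is concave. The problem to be approximated is the nonlinear programming (NLP) problem

$$\begin{array}{ll} \underset{x \in X}{\text{minimize}} & f_0(x) \\ \text{subject to} & g_{0,i}(x) \leq 0, \quad i = 1,...,n_{g0} \\ & h_{0,i}(x) = 0, \quad i = 1,...,n_{h0}, \end{array} \tag{2}$$

where $X \subset \mathbb{R}^n$ is a box. Throughout, a box is a product of compact intervals, and distances are Euclidean.

The idea of passing from (2) to (1) goes back to the piecewise-concave approximations of Zangwill [17] and Rozvany [14]. It was made into a theorem by Bunin, whose main result [5, Theorem 5 and Corollary 1] states that a concave-factorable constraint with Lipschitz-continuous components, and likewise an NLP problem built from such functions, has arbitrarily precise RCP approximations over $X$. The proof first analyzes a maximum of parabolas fitted to a univariate function [5, Theorem 4], [7]. It then recurses through the factorization, introducing auxiliary variables for sums and products. The revised version [6] also tracks the errors through the decomposition, and makes "arbitrary precision" explicit as an outer approximation whose constraint violations tend to zero.

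Shorter proofs can be assembled from work done for other purposes, once the functions are known to be Lipschitz-continuous on $X$. The two closest results are the following:

- Balázs [2] approximates a multivariate Lipschitz function uniformly by a maximum of concave quadratics. Related approximations appear in max-plus methods [1] and in parabolic relaxations [9].
- Göß, Martin, Pokutta and Sharma [10] repeatedly remove a ball around an infeasible iterate, with radius equal to the violation divided by the Lipschitz constant, and prove that the accumulation points are globally optimal.

Removing balls is itself an old idea. It underlies the covering methods of Evtushenko [8] and Piyavskii [12] and the representation of closed sets as projections of D.C. sets (see Thach [15]), and it is used to generate cuts in [3,4]. No novelty is claimed for it here.

The contribution of this paper is the observation that Bunin's theorem follows from the crudest form of this idea, a fixed cover by equal balls. In contrast to [5,6], nothing is decomposed. In contrast to the route through [2], no function is approximated. In contrast to [10], there is no iteration and no convergence argument. No Lipschitz constant is needed, and the error in the optimal value is bounded by the diameter of the balls, with no passage to a limit. The only outside facts used in the proof are that a continuous function on a box is bounded, attains its extrema on closed subsets and is uniformly continuous, and that a real-valued concave function on $\mathbb{R}^n$ is continuous [13, Corollary 10.1.1].

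The complete proof is given in Section 2. Section 3, on which the proof does not depend, shows that the practical features of the original construction can be retained. Section 4 concludes the paper. The optimality conditions and the active-set algorithm of [5] are a separate subject and are not revisited.

## 2 The Covering Approximation and Extended RCP

### 2.1 Exclusion Sets as Approximators

**Definition 1 (An Exclusion Set)**
An *exclusion set* in a box $Z$ is what remains of $Z$ after finitely many open balls $B(a_i,r_i)$ are removed:

$$R = \{z \in Z : r_i^2 - \|z - a_i\|^2 \leq 0, \;\; i = 1,...,N\}. \tag{3}$$

The constraints in (3) are concave quadratics and those defining $Z$ are linear. An exclusion set is therefore a compact RCP set with smooth constraints.

**Lemma 1 (Approximation of an Arbitrary Subset of a Box)**
*Let $F$ be any subset of a box $Z$, and let $\delta > 0$. There is an exclusion set $R$ in $Z$ that contains $F$ and whose every point is at distance less than $\delta$ from a point of $F$.*

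*Proof* Cover $Z$ by finitely many open balls of diameter $\delta$, and remove those that contain no point of $F$. No point of $F$ is lost. Every remaining point lies in a ball of the cover that was not removed, and so shares that ball with a point of $F$. □

### 2.2 The Approximation Theorem

The function class of [5] is recalled first.

**Definition 2 (Concave Factorability)**
A function is *concave-factorable* if it has the form $f = f_{ccv} + q$, where $f_{ccv} : \mathbb{R}^n \to \mathbb{R}$ is concave and $q$ is obtained by finitely many additions and multiplications from *base components* $\phi(\alpha^T x + \beta)$, with $\phi$ univariate. It has *Lipschitz components over $X$* if each $\phi$ is Lipschitz-continuous on the corresponding interval $\{\alpha^T x + \beta : x \in X\}$.

Such a function is continuous on $X$, since $f_{ccv}$ and the base components are continuous and since sums and products preserve continuity. Nothing else about Definition 2 is used in this section.

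**Theorem 1 (RCP Approximation of a Constraint)**
*Let $f$ be continuous on the box $X$, as is the case if it is concave-factorable with Lipschitz components over $X$. Let $F = \{x \in X : f(x) \leq 0\}$ and $\varepsilon > 0$. There is an exclusion set $R$ with*

$$F \subseteq R \subseteq \{x \in X : f(x) \leq \varepsilon\}, \tag{4}$$

*every point of which is within $\varepsilon$ of a point of $F$.*

*Proof* By uniform continuity, choose $0 < \delta \leq \varepsilon$ such that $|f(x) - f(y)| \leq \varepsilon$ whenever $x,y \in X$ and $\|x-y\| < \delta$. Let $R \supseteq F$ be given by Lemma 1. Each $x \in R$ has some $y \in F$ with $\|x-y\| < \delta$, and hence $f(x) \leq f(y) + \varepsilon \leq \varepsilon$. □

The whole of Problem (2) is handled by applying Lemma 1 once, to the graph of the cost over the feasible set. Denote the feasible set of (2) by $Y$ and, when $Y \neq \varnothing$, the optimal value by $f^*$.

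**Corollary 1 (RCP Approximation of an NLP Problem)**
*Let $f_0$, $g_{0,i}$ and $h_{0,i}$ be continuous on the box $X$, as is the case if they are concave-factorable with Lipschitz components over $X$. For every $\varepsilon > 0$ there is an exclusion set $R \subset X \times \mathbb{R}$ such that the RCP problem*

$$\underset{(x,s) \in R}{\text{minimize}} \quad s \tag{5}$$

*has the following properties:*

(i) *$(y,f_0(y)) \in R$ for every $y \in Y$.*

(ii) *For every $(x,s) \in R$, the point $x$ is within $\varepsilon$ of a point of $Y$, and*

$$|f_0(x) - s| \leq \varepsilon, \qquad g_{0,i}(x) \leq \varepsilon, \qquad |h_{0,i}(x)| \leq \varepsilon \qquad \text{for all } i.$$

(iii) *Problem (5) is feasible if and only if (2) is. In that case it attains its minimum, and every global minimizer $(x^*,s^*)$ satisfies*

$$f^* - \varepsilon \leq s^* \leq f^*, \qquad |f_0(x^*) - f^*| \leq 2\varepsilon.$$

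*Proof* Choose $0 < \delta \leq \varepsilon/2$ such that each of the finitely many functions changes by at most $\varepsilon/2$ between points of $X$ at distance less than $\delta$. Take any $\underline{s} \leq \min_X f_0 - \varepsilon$ and $\overline{s} \geq \max_X f_0$, and apply Lemma 1 to

$$F = \{(y,f_0(y)) : y \in Y\} \subseteq X \times [\underline{s},\overline{s}].$$

This gives (i). It also gives, for every $(x,s) \in R$, a point $y \in Y$ with

$$\|x - y\| < \delta, \qquad |s - f_0(y)| < \delta, \tag{6}$$

from which (ii) follows by the choice of $\delta$. By (i) and (6), $R$ is empty exactly when $Y$ is. Otherwise the minimum over the compact set $R$ is attained, with $s^* \leq f^*$ by (i) and $s^* > f^* - \delta$ by (6). The bound on $f_0(x^*)$ then follows from (ii). □

This proves Theorem 5 and Corollary 1 of [5], whether precision is measured by constraint violation, by distance to the feasible set, or by optimal value.

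## 3 Supplementary Properties of the Approximation

The results just proven are existence statements, as are those of [5]. The construction in [5] is, in addition, explicit and economical in constraints, and it is meant to be passed to an active-set solver. These three points are now addressed for exclusion sets. For completeness, the parabola theorem of [5] is also recovered.

### 3.1 Selecting the Balls from Function Values

Lemma 1 asks whether a ball meets $F$, which may be hard to decide. To control the violations, one function value per ball is enough.

**Proposition 1 (An Explicit Exclusion Rule)**
*Let $v$ be $L$-Lipschitz on a box $Z$, and let $A \subseteq Z$ be a finite set such that the balls $B(a,\delta)$, $a \in A$, cover $Z$. Removing the balls with $v(a) > L\delta$ leaves a set $R$ with*

$$\{z \in Z : v(z) \leq 0\} \subseteq R \subseteq \{z \in Z : v(z) \leq 2L\delta\}.$$

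*Proof* On $Z \cap B(a,\delta)$, the function $v$ differs from $v(a)$ by at most $L\delta$. Thus $v > 0$ at every removed point, and every ball that contains a point with $v > 2L\delta$ is removed. □

The functions of Definition 2 with Lipschitz components are Lipschitz on $X$. Indeed, a real-valued concave function on $\mathbb{R}^n$ is Lipschitz on compact sets [13, Theorem 10.4], and sums and products of bounded Lipschitz functions are Lipschitz. One may therefore take $v = f$ for a single constraint. For Problem (2), one takes $v(x,s)$ to be the maximum of $f_0(x) - s$, the $g_{0,i}(x)$ and the $|h_{0,i}(x)|$.

*Example 1 (A Trigonometric Cost)*

Example 4 of [5] minimizes $f_0(x) = (\sin x_1)(-x_1 + 0.3x_2)$ over $X = [-2,2] \times [-5,5]$. Its RCP form is reached there with four auxiliary variables and three piecewise-concave approximations.

On $X$ one has $|f_0| \leq 3.5$, $|\partial f_0/\partial x_1| \leq 4.5$ and $|\partial f_0/\partial x_2| \leq 0.3$. Hence $v(x,s) = f_0(x) - s$ is $5$-Lipschitz on $Z = X \times [-4,4]$. For $1/\delta$ a positive integer, the balls of radius $\delta$ centered at $A = Z \cap \delta\mathbb{Z}^3$ cover $Z$. By Proposition 1, the optimal value of

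$$\begin{array}{ll} \underset{(x,s) \in Z}{\text{minimize}} & s \\ \text{subject to} & \delta^2 - \|(x,s) - a\|^2 \leq 0, \quad \forall a \in A : f_0(a_1,a_2) - a_3 > 5\delta \end{array}$$

lies in $[f^* - 10\delta, f^*]$.

### 3.2 The Number of Constraints

A uniform cover of a $k$-dimensional box has on the order of $\delta^{-k}$ balls. The construction of [5] avoids this exponent because it approximates only univariate functions. The same saving is obtained by using Proposition 1 in the plane, with larger discs farther from the set to be kept, as in Whitney's decomposition [16].

**Lemma 2 (Approximation of a Lipschitz Graph)**
*Let $I$ and $J$ be compact intervals, let $\phi : I \to J$ be $\kappa$-Lipschitz, and let $\eta > 0$. There is an exclusion set in $I \times J$ that contains the graph of $\phi$, satisfies $|w - \phi(u)| \leq \eta$ at each of its points $(u,w)$, and uses at most $K/\eta$ discs, where $K$ depends only on $\kappa$ and the lengths $|I|$ and $|J|$.*

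*Proof* On $I \times J$, the function $v(u,w) = |w - \phi(u)|$ is at most $|J|$ and is $L$-Lipschitz with $L = 1 + \kappa$. Set $\delta_0 = \eta/(2L)$ and consider the scales $\delta = \delta_0, 2\delta_0, 4\delta_0,...$ with $2L\delta < |J|$. At each scale, subdivide $I$ and $J$ in steps of $\delta$, the last step possibly shorter. The open discs of radius $\delta$ about the resulting grid points cover $I \times J$. Remove those whose centers $a$ satisfy

$$L\delta < v(a) \leq 5L\delta. \tag{7}$$

By Proposition 1, no point of the graph is removed. If $v(z) > \eta$, then $2L\delta < v(z) \leq 4L\delta$ at one of the scales. Any disc of that scale containing $z$ satisfies (7), so $z$ is removed.

The grid at scale $\delta$ has at most $|I|/\delta + 2 \leq (|I| + 2|J|)/\delta$ columns. In each column, the points satisfying (7) lie in an interval of length $10L\delta$, and so number at most $10L + 2$. The values of $1/\delta$ sum to at most $2/\delta_0$, so one may take $K = 4L(10L+2)(|I| + 2|J|)$. □

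The lemma is now combined with the standard use of auxiliary variables for factorable functions [11], which is also the device employed in [5].

**Proposition 2 (An Approximation with $O(1/\varepsilon)$ Constraints)**
*Let $f = f_{ccv} + q$ be concave-factorable with Lipschitz components over $X$, with $q$ formed from $b$ base components using additions and $p$ binary multiplications. For every $\varepsilon > 0$ there is an RCP set, with $2(b+2p)$ auxiliary variables, whose projection $R$ onto the $x$ variables satisfies (4). It is defined by a box, $b+2p$ linear equalities, one constraint of the form $f_{ccv}(x) + \text{affine} \leq 0$, and $O(1/\varepsilon)$ concave quadratic constraints in two variables each. The implied constant depends on $X$ and on the factorization.*

*Proof* Put $m = b + 2p$. Since $t_1t_2 = \frac14(t_1+t_2)^2 - \frac14(t_1-t_2)^2$, the value $q(x)$ can be computed as $\ell(w)$ from a chain

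$$u_j = \ell_j(x,w_1,...,w_{j-1}), \qquad w_j = \phi_j(u_j), \qquad j = 1,...,m, \tag{8}$$

where $\ell$ and the $\ell_j$ are affine and each $\phi_j$ is a base function or the square. Denote the values computed by (8) by $u_j(x)$ and $w_j(x)$.

Choose a compact interval $I_j \supseteq u_j(X)$ on which $\phi_j$ is Lipschitz: the exact range for a base component, and any enclosure for a square. Let $J_j \supseteq \phi_j(I_j)$ be a compact interval, and let $R_j \subseteq I_j \times J_j$ be given by Lemma 2 with tolerance $\eta$. The RCP set is

$$\begin{array}{l} x \in X, \qquad f_{ccv}(x) + \ell(w) \leq 0, \\ u_j = \ell_j(x,w_1,...,w_{j-1}), \qquad (u_j,w_j) \in R_j, \qquad j = 1,...,m. \end{array} \tag{9}$$

If $x \in X$ and $f(x) \leq 0$, then the values computed by (8) satisfy (9). Conversely, at any point of (9), the errors $e_j = |w_j - w_j(x)|$ satisfy

$$e_j \leq \eta + |\phi_j(u_j) - \phi_j(u_j(x))| \leq \eta + M\sum_{i<j} e_i,$$

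where $M$ depends only on the Lipschitz constants of the $\phi_j$ and the coefficients of the $\ell_j$. Induction gives $e_j \leq (1+M)^{j-1}\eta$. Hence $f(x) \leq \ell(w(x)) - \ell(w) \leq M'\eta$ for a constant $M' > 0$ independent of $\eta$ and of the point. Taking $\eta = \varepsilon/M'$ gives (4), and Lemma 2 gives the count. □

This is the order in $\varepsilon$ that the error bound for the parabolas of [5] yields. For Problem (2), the proposition is applied to each of $f_0(x) - s$, $g_{0,i}$, $h_{0,i}$ and $-h_{0,i}$, all of which are concave-factorable under the hypotheses of [5, Corollary 1].

### 3.3 Regularity

The active-set theory of [5] requires differentiable constraints, independent equalities, a compact feasible set and a nonzero cost vector, all of which hold for (5). It also requires *regularity*, meaning that some global minimizer is not the endpoint of a nondegenerate segment of global minimizers. In general, this has to be verified case by case or enforced by a perturbation.

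**Proposition 3 (Regularity of the Covering Approximation)**
*If (2) is feasible, then Problem (5), as constructed in the proof of Corollary 1, has no nondegenerate segment of global minimizers.*

*Proof* A sphere meets a line in at most two points. Such a segment would therefore contain a point $(x,s)$ at which no ball constraint is active. By (6), $s > \underline{s}$. Lowering $s$ slightly then preserves feasibility, which contradicts optimality. □

### 3.4 The Piecewise-Concave Approximation

Theorem 4 of [5] has not been used above, but it can be recovered by adding a multiple of each ball constraint to the function value at the center. Up to the choice of constants, this is the construction in [2].

**Proposition 4 (Approximation by Concave Parabolas)**
*Let $f$ be $\kappa$-Lipschitz on a compact interval that is divided into subintervals of length $\Delta x = 2\delta > 0$ with midpoints $a_i$, and define*

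$$p_i(x) = f(a_i) + \frac{\kappa}{2\delta}\left(\delta^2 - (x - a_i)^2\right).$$

*Then $|f(x) - \max_i p_i(x)| \leq 0.5\,\kappa\Delta x$ throughout the interval.*

*Proof* On its own subinterval, $p_i(x) \geq f(a_i) \geq f(x) - \kappa\delta$. On the whole interval, with $t = |x - a_i|$,

$$p_i(x) - f(x) \leq \kappa t + \frac{\kappa}{2\delta}(\delta^2 - t^2) = \kappa\delta - \frac{\kappa}{2\delta}(t - \delta)^2 \leq \kappa\delta. \qquad \square$$

The bound obtained in [5] with the same number of pieces is $2.5\,\kappa\Delta x$.

## 4 Concluding Remarks: The Role of Factorability

RCP problems approximate general NLP problems over a box because the exterior of a ball is a reverse convex set and a box is covered by finitely many small balls. The hypotheses of [5] are thereby seen to serve different purposes. Boundedness of the box and of the cost suffices to approximate the feasible set and the optimal value. Continuity turns small distances into small constraint violations, and a Lipschitz constant allows the balls to be selected from function values. Factorability plays no part in the existence of the approximation. Its use is to make the exponent of $1/\varepsilon$ in the number of constraints independent of the dimension.
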